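# Minimum norm selection by the iterative soft thresholding algorithm: a characterization and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the $\ell_1$ regularized least squares problem has many solutions, the iterative soft thresholding algorithm (ISTA) converges to one of them. We ask which one, for ISTA started at zero in a finite- or infinite-dimensional Hilbert space. For step sizes at most $1/\|K\|^2$, we characterize the operators $K$ for which the limit is the minimum norm solution for all data and all weights: every minimal linearly dependent set of at least three columns must be a tight frame of its span and be orthogonal to the other columns. For every other operator, there are data and weights for which the limit changes with the step size, and the limit is not a function of the solution set. We also show that, when the operator and the dimension may vary, the Fejér inequality is, up to arbitrarily small errors, the only restriction on the position of the limit in the solution set. In particular, the limit can have almost twice the minimal norm with three measurements and equal weights.

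**Keywords:** Iterative soft thresholding algorithm; Minimum norm solution; Implicit regularization; Tight frame

**Mathematics Subject Classification:** 65K05, 65J22, 90C25, 42C15

## 1 Introduction

Fix $N\in\mathbb N\cup\{+\infty\}$. We write $l_N^2$ for $\mathbb R^N$ if $N$ is finite and for $l^2$ otherwise, and $e_k$ ($k\in\mathcal I_N$) for its coordinate vectors. Let $K$ be a nonzero bounded linear operator from $l_N^2$ to a real Hilbert space $H$, with columns $a_k:=Ke_k$. For data $h\in H$ and weights $\omega=(\omega_k)$ with $\inf_k\omega_k>0$, the $\ell_1$ regularized least squares problem is

$$\min_{u\in l_N^2}\ F(u):=\frac12\|Ku-h\|^2+\sum_{k}\omega_k|u_k|. \tag{1.1}$$

Its solution set $S$ is nonempty, closed and convex. We denote the element of $S$ of least norm by $u^\dagger$. A standard method for (1.1) is the iterative soft thresholding algorithm (ISTA) [2, 7], which we always start at zero.

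**Algorithm 1.** Set $u^0:=0$. For $n\ge0$, pick a step size $s_n$ and set

$$u^{n+1}:=\mathbf S_{s_n\omega}\big(u^n-s_nK^*(Ku^n-h)\big),\qquad (\mathbf S_{s\omega}(v))_k:=\operatorname{sign}(v_k)(|v_k|-s\omega_k)_+ .$$

Throughout, the step sizes satisfy

$$0<\underline s\le s_n\le\overline s<2/\|K\|^2. \tag{1.2}$$

Then $\{u^n\}$ converges in norm to a point $u^*\in S$.

The speed of this convergence is well understood. Linear rates were obtained under injectivity or strict complementarity assumptions by Hale et al. [11] and by Bredies and Lorenz [6]. Zhang et al. [16] weakened both assumptions to an orthogonal sparsity pattern (OSP) at $u^*$. It is now known that no such assumption is needed; see [3, 5] for finite $N$ and Garrigos et al. [10] for $N=\infty$.

These results do not identify $u^*$ when $S$ is not a singleton. In both examples of [16], $S$ is a segment, and the OSP is verified by computing $u^*$ explicitly. Each time the limit turns out to be $u^\dagger$, whatever the constant step size. The minimum norm solution is also the one selected by the Landweber iteration started at zero [9], which is the case $\omega=0$, and by the elastic net with a vanishing quadratic penalty [14]. This suggests two questions.

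- For which operators does the ISTA always select $u^\dagger$?
- For the other operators, where in $S$ can the limit lie?

The general information available comes from Fejér monotonicity [1, Chapter 5], which gives

$$\|u^*-z\|\le\|z\|\quad\text{for all }z\in S, \tag{1.3}$$

and in particular

$$\|u^*-u^\dagger\|\le\|u^\dagger\|\qquad\text{and}\qquad\|u^*\|\le2\|u^\dagger\|. \tag{1.4}$$

The closest work we know concerns other problems. Dauber et al. [8] construct convex problems on which gradient methods are not explained by a fixed regularizer. Vardi and Shamir [15] prove such an impossibility result, and a bound with the factor 2, for gradient flow on a single ReLU neuron. To our knowledge, neither question above has been answered for (1.1). The first is settled by the following condition, which, unlike the OSP, involves only $K$.

**Definition 1.1.** A finite set $\Gamma\subseteq\mathcal I_N$ is a *circuit* if $(a_k)_{k\in\Gamma}$ is linearly dependent and every proper subfamily is independent. A circuit is *long* if $|\Gamma|\ge3$. We say that $K$ has the *orthogonal circuit pattern* (OCP) if every long circuit $\Gamma$ satisfies

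$$\langle a_k,a_l\rangle=0\quad\text{for all }k\in\Gamma,\ l\notin\Gamma, \tag{1.5}$$

and is a tight frame of its span, that is, for some $\lambda>0$,

$$\sum_{k\in\Gamma}\langle a,a_k\rangle a_k=\lambda a\quad\text{for all }a\in\operatorname{span}\{a_k:k\in\Gamma\}. \tag{1.6}$$

**Remark 1.2.** (i) The OCP holds if there is no long circuit. This covers operators with the finite basis injectivity property of [6], operators of rank one, and both examples of [16]. It also holds for an orthogonal matrix with one row deleted.

(ii) Under the OCP, a circuit $\Gamma'$ that meets a long circuit $\Gamma$ equals $\Gamma$. Indeed, by (1.5), the linear relation on $\Gamma'$ restricts to a relation on $\Gamma'\cap\Gamma$. Hence the long circuits are disjoint and mutually orthogonal. It follows that a matrix with nonzero, pairwise nonparallel columns and $N>\frac32\operatorname{rank}K$ never has the OCP.

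Our first main result is the following characterization.

**Theorem 1.3.** *Let $s,s'\in(0,1/\|K\|^2]$ be distinct. The following assertions are equivalent.*

(a) *$K$ has the OCP.*

(b) *$u^*=u^\dagger$ for all $h$, all $\omega$, and all step sizes satisfying (1.2) with $\overline s\le1/\|K\|^2$.*

(c) *For the constant step size $s$, the limit $u^*$ depends on $(h,\omega)$ only through the solution set $S$.*

(d) *For all $h$ and $\omega$, the constant step sizes $s$ and $s'$ give the same limit.*

*Moreover, under the OCP, $u^*=u^\dagger$ for all step sizes satisfying (1.2) and*

$$s_n\|a_k\|^2\le1\quad\text{for all $n$ and all $k$ that belong to a long circuit.} \tag{1.7}$$

Thus, if for a given $K$ and $s$ the limit is always the unique minimizer over $S$ of some function independent of $(h,\omega)$, then it is always $u^\dagger$. Note that the theorem quantifies over all weights. For one fixed $\omega$ the OCP is sufficient but not necessary, since the solution may then be unique for every $h$; see [14].

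The second main result shows that (1.3) cannot be improved in general. We regard all spaces $\mathbb R^d$ as subspaces of $l^2$, and write $d_{\mathcal H}$ for the Hausdorff distance.

**Theorem 1.4.** *Let $C\subset\mathbb R^d$ be compact and convex, and let $x\in C$. The following assertions are equivalent.*

(a) *$C$ lies in a closed orthant, and $\|x-z\|\le\|z\|$ for all $z\in C$.*

(b) *For each $\varepsilon>0$, there are a problem (1.1), with some $N$ and $H$, and step sizes satisfying (1.2) such that*

$$d_{\mathcal H}(S,C)<\varepsilon\quad\text{and}\quad\|u^*-x\|<\varepsilon. \tag{1.8}$$

(c) *For each $\varepsilon>0$, there is a finite-dimensional problem (1.1), with $\omega_k\equiv1$ and $KK^*$ a multiple of the identity, such that (1.8) holds for all step sizes satisfying (1.2).*

The construction behind Theorem 1.4 also gives the following.

**Corollary 1.5.** *If $H=\mathbb R$, then $u^*=u^\dagger$. Over all finite $N$, the constant $1$ in the first bound of (1.4) is optimal for $H=\mathbb R^2$, and the constant $2$ in the second is optimal for $H=\mathbb R^3$. This remains true if $\omega_k\equiv1$ and $KK^*$ is a multiple of the identity.*

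We do not determine the optimal constant in the second bound for $H=\mathbb R^2$.

Section 2 contains the proof of Theorem 1.3, and Section 3 those of Theorem 1.4 and Corollary 1.5. Section 4 gives two examples with explicit limits.

## 2 Proof of Theorem 1.3

For $I\subseteq\mathcal I_N$, let $E_I$ be the space of vectors supported in $I$, let $P_I$ be the orthogonal projection onto $E_I$, and let $K_I$ be the restriction of $K$ to $E_I$. Let $\operatorname{Sign}$ denote the subdifferential of $|\cdot|$, and let $z_\pm$ be the positive and negative parts of a vector $z$.

The first lemma collects known facts. See [6, 10, 16] for (a) and (b), and [2, Lemma 2.3] for (c).

**Lemma 2.1.** (a) *A point $z$ lies in $S$ if and only if $(K^*(h-Kz))_k\in\omega_k\operatorname{Sign}(z_k)$ for all $k$. The vectors $Kz$ and $v^*:=K^*(h-Kz)$ do not depend on $z\in S$. The set $J:=\{k:|v_k^*|=\omega_k\}$ is finite, and $S\subseteq E_J$.*

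(b) *The sequences $F(u^n)$ and $\|u^n-z\|$, for $z\in S$, are nonincreasing.*

(c) *If $s_n\le1/\|K\|^2$, then for every $w$,*

$$\|u^{n+1}-w\|^2\le\|u^n-w\|^2+2s_n\big(F(w)-F(u^{n+1})\big).$$

**Lemma 2.2.** *Suppose that $\omega_k>\|a_k\|\|h\|$ for all $k\notin I$. Then the iterates and the solutions lie in $E_I$, and they coincide with those of the problem restricted to $E_I$.*

*Proof.* If $u$ is an iterate or a solution, then $F(u)\le F(0)$, and so $\|Ku-h\|\le\|h\|$. Hence $|(K^*(Ku-h))_k|<\omega_k$ for $k\notin I$. The claim follows by induction for the iterates, and from Lemma 2.1(a) for the solutions. □

We prove sufficiency of the OCP first. A single tight circuit is treated by a comparison argument.

**Lemma 2.3.** *Let $N<\infty$ and $K^*K=\lambda(\mathrm{Id}-\zeta\zeta^T)$, where $\lambda>0$ and $\zeta$ is a unit vector without zero entries. If $s_n\|a_k\|^2\le1$ for all $n$ and $k$, then $u^*=u^\dagger$.*

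*Proof.* Write $z:=u^\dagger$. Replacing $a_k$ by $-a_k$ changes the sign of the $k$th coordinate of all iterates and solutions, so we may assume that every $\zeta_k$ is positive. Replacing $h$ by $-h$ if necessary, we may also assume that $q:=\langle z,\zeta\rangle\ge0$.

The $n$th step of Algorithm 1 is the map

$$T_n(u)=\mathbf S_{s_n\omega}\big(u-s_nK^*K(u-z)+s_nv^*\big).$$

The matrix $\mathrm{Id}-s_nK^*K$ has diagonal entries $1-s_n\|a_k\|^2\ge0$ and off-diagonal entries $s_n\lambda\zeta_j\zeta_k>0$. Therefore $T_n$ preserves the coordinatewise order.

Since $0\le q\le\langle z_+,\zeta\rangle$, there is $\beta\in[0,1]$ with $\beta\langle z_+,\zeta\rangle=q$. We take $\beta=0$ if $q=0$. Put $\theta_n:=\prod_{i<n}(1-s_i\lambda)$ and

$$w^n:=z+\theta_n(\beta z_+-z)=\big(1-\theta_n(1-\beta)\big)z_+-(1-\theta_n)z_- .$$

By (1.2), $|\theta_n|\le1$ and $\theta_n\to0$. Thus each $w_k^n$ is a nonnegative multiple of $z_k$, and so $v_k^*\in\omega_k\operatorname{Sign}(w_k^n)$. Since $w^n-z\perp\zeta$, we obtain

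$$T_n(w^n)=\mathbf S_{s_n\omega}(w^{n+1}+s_nv^*)=w^{n+1}.$$

If $q=0$, then $w^0=u^0$, and hence $u^n=w^n\to z$.

Let $q>0$. From $u^0\le w^0$ we get $u^n\le w^n$ for all $n$, and hence $u^*\le z$. As $K(u^*-z)=0$, it follows that $u^*=z-t\zeta$ with $t\ge0$. Since $z$ has least norm in the convex set $S$, we have $0\le\langle z,u^*-z\rangle=-tq$. Therefore $t=0$. □

**Lemma 2.4.** *If $K$ has the OCP and (1.7) holds, then $u^*=u^\dagger$.*

*Proof.* Let $z\in S$ and $w:=z-u^*$. It suffices to show that $\langle u^*,w\rangle\ge0$. By Lemma 2.1(a), $w\in E_J$ and $Kw=0$.

Let $\Gamma$ be a long circuit. By (1.5), both the problem and the iteration split along $E_\Gamma\oplus E_\Gamma^\perp$. Thus $P_\Gamma z$ solves the problem restricted to $E_\Gamma$, the point $P_\Gamma u^*$ is the limit of Algorithm 1 for that problem, and $KP_\Gamma w=0$. The kernel of $K_\Gamma$ is spanned by a unit vector without zero entries. By (1.6), all nonzero eigenvalues of $K_\Gamma^*K_\Gamma$ are equal. Hence Lemma 2.3 applies to $K_\Gamma$ and gives

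$$\langle u^*,P_\Gamma w\rangle\ge0. \tag{2.1}$$

By Remark 1.2(ii), the long circuits are disjoint. So $w':=w-\sum_\Gamma P_\Gamma w$ lies in $\ker K$ and is supported in the part of $J$ outside all long circuits. The kernel of a finite matrix is spanned by the relations on its circuits, and $J$ contains no zero column. Consequently, $w'$ is a linear combination of vectors $e_j-\alpha e_k$ with $j,k\in J$ and $a_j=\alpha a_k$.

For such a pair, $v_j^*=\alpha v_k^*$, and so $\omega_j=|\alpha|\omega_k$. Induction in Algorithm 1 then gives $u_j^n=\alpha u_k^n$ for all $n$. Therefore $\langle u^*,w'\rangle=0$. Together with (2.1), this proves the lemma. □

For the converse we use small weights. The iterates then follow the Landweber iteration, and they drift along the kernel whenever a coordinate has the wrong sign. We arrange for one coordinate of a circuit to keep the wrong sign much longer than the others.

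**Lemma 2.5.** *Let $I$ be a finite set of indices of nonzero columns, let $\Gamma\subseteq I$ be a long circuit, and let $k\in\Gamma$. If $a_k$ is not an eigenvector of $K_IK_I^*$, then assertions (c) and (d) of Theorem 1.3 both fail.*

*Proof.* Put $G:=K_I^*K_I$, and write $e_k=f_0+f_1+\dots+f_\nu$, where $Gf_0=0$ and

$$f_i\ne0,\qquad Gf_i=\lambda_if_i\quad(1\le i\le\nu),\qquad0<\lambda_1<\dots<\lambda_\nu\le\|K\|^2.$$

We have $a_k=\sum_{i\ge1}Kf_i$, and each term is an eigenvector of $K_IK_I^*$. Hence $\nu\ge2$.

*Choice of the data.* Consider the space $V:=\{c\in\operatorname{im}K_I^*:c_k=0\}$. Since $(K_I^*r)_j=\langle a_j,r\rangle$, the coordinate $c_j$ vanishes identically on $V$ exactly when $a_j$ is parallel to $a_k$. The functional $\langle f_1,\cdot\rangle$ does not vanish identically on $V$, because $f_1/\|f_1\|^2-f_2/\|f_2\|^2\in V$. We can therefore choose $c^0\in V$ such that

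$$\langle f_1,c^0\rangle>0,\qquad c_j^0\ne0\ \text{ whenever $j\in I$ and $a_j$ is not parallel to $a_k$}.$$

Since $\Gamma$ is long, $c_j^0\ne0$ for all $j\in\Gamma\setminus\{k\}$.

Fix $\eta>0$ so small that $p:=c^0+\eta Ge_k$ satisfies $p_j\neq0$ and $p_jc_j^0\ge0$ for all $j\in I$. Note that $p_k>0$, and that $p=K_I^*r$ for some $r\in H$. For $\delta\in(0,1)$ and $\varepsilon>0$, define

$$c:=c^0+\delta p,\qquad h:=Kc+\varepsilon r,\qquad\omega_j:=\begin{cases}\varepsilon|p_j|,&j\in I,\\1+\|K\|\|h\|,&j\notin I.\end{cases}$$

By Lemma 2.2, we may work in $E_I$. We have $p_jc_j>0$ for all $j\in I$, and $K_I^*(h-Kc)=\varepsilon p$. Hence, by Lemma 2.1(a),

$$c\in S=\{z\in E_I:Kz=Kc,\ p_jz_j\ge0\text{ for all }j\in I\}. \tag{2.2}$$

This set does not depend on $\varepsilon$.

*The drift along the kernel.* With the constant step size $s$, Algorithm 1 reads

$$u_j^{n+1}=\big(u^n-sG(u^n-c)\big)_j+2s\varepsilon p_j\theta_j^{n+1}\qquad(j\in I), \tag{2.3}$$

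where $\theta_j^n\in[0,1]$ equals $0$ if $p_ju_j^n>0$ and equals $1$ if $p_ju_j^n<0$. For fixed $\delta$ and $n$, as $\varepsilon\to0$, the iterate $u^n$ tends to

$$x^n:=c-(\mathrm{Id}-sG)^nc.$$

Since $c\in\operatorname{im}G$, the norms $\|x^n-c\|$ decrease to zero. Choose $n_0$ with $\|x^{n_0}-c\|<\min_{j\in I}|c_j|$. For small $\varepsilon$ the same inequality holds for $u^{n_0}$, and then for all later iterates by Lemma 2.1(b). Thus $p_ju_j^n>0$ and $p_jx_j^n>0$ for $n\ge n_0$. For the finitely many $n<n_0$ and small $\varepsilon$, the coordinate $u_j^n$ has the sign of $x_j^n$ whenever $x_j^n\ne0$.

Hence there is $\varepsilon_0(\delta)>0$ such that, for $\varepsilon<\varepsilon_0(\delta)$, the sums $\Theta_j:=\sum_{n\ge1}\theta_j^n$ satisfy

$$\#\{n\ge1:p_jx_j^n<0\}\le\Theta_j\le\#\{n\ge1:p_jx_j^n\le0\}. \tag{2.4}$$

Let $\zeta$ span $\ker K_\Gamma$. Taking the inner product of (2.3) with $\zeta$ and summing over $n$, we obtain

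$$\langle u^*,\zeta\rangle=2s\varepsilon\sum_{j\in\Gamma}\zeta_jp_j\Theta_j. \tag{2.5}$$

*Counting the wrong signs.* Below, $O(1)$ denotes a quantity bounded independently of $\delta\in(0,1)$ and $\varepsilon<\varepsilon_0(\delta)$. For $j\in\Gamma\setminus\{k\}$, we have $|c_j|\ge|c_j^0|>0$, and $x^n-c\to0$ uniformly in $\delta$. So (2.4) gives $\Theta_j=O(1)$.

For the index $k$, we have $x_k^n=\delta A_n-B_n$, where

$$A_n:=p_k-\big((\mathrm{Id}-sG)^np\big)_k,\qquad B_n:=\sum_{i=1}^\nu(1-s\lambda_i)^n\langle f_i,c^0\rangle$$

do not depend on $\delta$. Here $A_n\to p_k>0$, and $1-s\lambda_1>1-s\lambda_i\ge0$ for $i\ge2$. Hence $(1-s\lambda_1)^{-n}B_n/A_n$ has a positive limit. For $j=k$, both counts in (2.4) therefore equal $\log\delta/\log(1-s\lambda_1)+O(1)$. Substituting in (2.5) yields

$$\frac{\langle u^*,\zeta\rangle}{2\varepsilon}=\zeta_kp_k\,\varphi(s)\log\frac1\delta+O(1),\qquad\varphi(s):=\frac{s}{|\log(1-s\lambda_1)|}. \tag{2.6}$$

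The same formula holds for $s'$, and $\zeta_kp_k\ne0$. The function $1/\varphi(s)=\sum_{i\ge1}\lambda_1^is^{i-1}/i$ is strictly increasing. So, for small $\delta$ and then small $\varepsilon$, the step sizes $s$ and $s'$ give different limits. Thus (d) fails.

Finally, fix a small $\delta$. By (2.6), $\langle u^*,\zeta\rangle$ is nonzero for all small $\varepsilon$ and tends to zero with $\varepsilon$. Hence $u^*$ varies with $\varepsilon$, while the set (2.2) does not. Thus (c) fails. □

We can now prove the theorem. The observation that eigenvectors of a frame operator split into orthogonal tight frames is familiar from Benedetto and Fickus [4].

*Proof of Theorem 1.3.* Lemma 2.4 gives the last assertion, and also (a)⇒(b) because $\|a_k\|\le\|K\|$. Clearly (b) implies (c) and (d).

Assume (c) or (d), and let $\Gamma$ be a long circuit. By Lemma 2.5 with $I=\Gamma$, each $a_k$, $k\in\Gamma$, is an eigenvector of $K_\Gamma K_\Gamma^*$. Eigenspaces are mutually orthogonal, so the linear relation on $\Gamma$ splits according to the eigenvalues. By minimality of $\Gamma$, only one eigenvalue $\lambda$ occurs, and it is positive since the columns are nonzero. This is (1.6).

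Now let $l\notin\Gamma$ with $a_l\ne0$. By Lemma 2.5 with $I=\Gamma\cup\{l\}$, the vector $\lambda a_k+\langle a_k,a_l\rangle a_l$ is a multiple of $a_k$ for each $k\in\Gamma$. So $a_l$ is orthogonal or parallel to each $a_k$. It is parallel to at most one of them, and the others span the same space as the whole circuit. This gives (1.5). □

## 3 Proof of Theorem 1.4

We add columns that vanish in every solution and that steer the iterates along an approximate half circle from $0$ to $x$. The principle that many small turns lose little distance to the centre is well known from examples on alternating projections, such as Hundal's [12]. The task here is to realize it within a problem of the form (1.1).

Fix $x\in\mathbb R_+^d\setminus\{0\}$ and an even integer $m\ge6$. We work in $\mathbb R^{d+1}$ and put

$$o:=\frac x2,\qquad\vartheta:=\frac\pi m,\qquad\rho:=\frac{\cos2\vartheta}{\cos\vartheta},\qquad\kappa:=\frac1{2\cos\vartheta},\qquad\mathbf n(\phi):=-\cos\phi\,\frac x{\|x\|}+\sin\phi\;e_{d+1}.$$

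Then $\rho,\kappa\in(0,1)$, and $\rho^m\to1$ as $m\to\infty$. For $0\le i<m$ and $1\le j<m$, define

$$p_i:=o+\|o\|\rho^i\mathbf n(i\vartheta),\qquad\gamma_i:=\|o\|(\rho\kappa)^i\sin\vartheta,$$

$$g_j:=-\kappa^j\mathbf n'((j+1)\vartheta),\qquad L_j(y):=\langle g_j,y-o\rangle.$$

Note that $p_0=0$, that $p_i\in\mathbb R_+^{d+1}$, and that $p_{m-1}\to x$ as $m\to\infty$.

**Lemma 3.1.** (a) *$L_j(p_i)\le\gamma_i$, with equality for $i\in\{j-1,j\}$. Moreover, $L_j(p_i)\le0$ for $i>j$.*

(b) *$p_j-p_{j-1}=-\tau_jg_j$ for some $\tau_j>0$.*

(c) *$L_j(z)\le0$ for every $z\in\mathbb R^d$ with $\|x-z\|\le\|z\|$.*

*Proof.* Put $b_k:=\kappa^k\sin k\vartheta$. Since $\langle\mathbf n'(\phi),\mathbf n(\psi)\rangle=\sin(\psi-\phi)$, we have $L_j(p_i)=\gamma_i\,b_{j+1-i}/b_1$. Now $b_k\le0$ for $-m\le k\le0$, and the recursion $b_{k+1}=b_k-\kappa^2b_{k-1}$ gives $b_1=b_2\ge b_3\ge\dots\ge b_m$. This proves (a).

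The vector $p_j-p_{j-1}$ lies in the plane spanned by $x$ and $e_{d+1}$. It is orthogonal to $\mathbf n((j+1)\vartheta)$, because $\rho\cos\vartheta=\cos2\vartheta$. Hence it is a multiple of $g_j$. Since $\langle g_j,p_j-p_{j-1}\rangle=\gamma_j-\gamma_{j-1}<0$, we get (b).

In (c), the assumption says that $\langle x,z-o\rangle\ge0$, and

$$L_j(z)=-\kappa^j\sin((j+1)\vartheta)\,\langle x,z-o\rangle/\|x\|.\qquad\square$$

Next we build the problem. Let $1\le q<m$, and let $Z\subset\mathbb R_+^{d+1}$ be a finite nonempty set on which $L_1,\dots,L_q$ are nonpositive. Put $\mathcal P:=\{p_0,\dots,p_q\}\cup Z$; this union is disjoint by Lemma 3.1(a). Set $\gamma(p_i):=\gamma_i$ for $i\le q$, and $\gamma:=0$ on $Z$. Suppose that $\chi\in\{0,1\}$, $\Omega>0$ and a vector $\alpha\in\mathbb R^{d+1}$ of positive integers are such that

$$\beta_p:=\gamma(p)+\langle\alpha,o-p\rangle+\chi\Omega\quad\text{satisfies}\quad2\beta_p>\gamma(p)+\max_{j\le q}|L_j(p)|\quad(p\in\mathcal P). \tag{3.1}$$

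For a positive integer $M$ and $u=(y,v)\in\mathbb R^{d+1}\times\mathbb R^{\mathcal P}$, write

$$t_p:=\frac{Mv_p}{\beta_p},\qquad R:=y-o-\sum_pt_p(p-o),\qquad R':=\sum_pt_p-1,$$

and define

$$\Phi(u):=\frac M2\big(\|R\|^2+\chi R'^2\big)+2\langle\alpha,y_-\rangle+\sum_p\big(\gamma(p)t_p+2\beta_p(t_p)_-\big). \tag{3.2}$$

Using $2t_-=|t|-t$, we find that, up to an additive constant,

$$\Phi(u)=\frac M2\Big\|R-\frac\alpha M\Big\|^2+\frac{\chi M}2\Big(R'-\frac\Omega M\Big)^2+\sum_k\alpha_k|y_k|+M\sum_p|v_p|.$$

So minimizing $\Phi$ is a problem (1.1) with $H=\mathbb R^{d+1+\chi}$, positive integer weights and $\|K\|^2\ge M$.

For $p\in\mathcal P$, let $w_p$ be the point with $y=p$, $t_p=1$ and all other entries of $t$ equal to zero. Then $\Phi(w_p)=\gamma(p)$ and $\|w_p-(p,0)\|=\beta_p/M$. By (3.1) and (3.2), $\Phi\ge0$. Hence $\min\Phi=0$ and

$$S=\{u:R=0,\ \chi R'=0,\ y\ge0,\ t\ge0,\ t_p=0\text{ for }p\notin Z\}. \tag{3.3}$$

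The proof of the next lemma follows the usual error analysis for discretized gradient flows; compare [13].

**Lemma 3.2.** *Apply Algorithm 1 to $\Phi$ with $\overline s\le1/\|K\|^2$. Then, for every $z\in Z$,*

$$\|u^*-(z,0)\|\le\|p_q-z\|+O(M^{-1/2}).$$

*The implied constants, here and in the proof, are independent of $M$ and of the step sizes.*

*Proof.* Let $1\le j\le q$. By Lemma 3.1(a), the choice of $Z$ and (3.1), we have $\gamma(p)t+2\beta_pt_-\ge L_j(p)t$ for all $p\in\mathcal P$ and $t\in\mathbb R$. Since $\sum_pt_pL_j(p)=L_j(y)-\langle g_j,R\rangle$, it follows that

$$\Phi(u)\ge L_j(y)-\langle g_j,R\rangle+\frac M2\|R\|^2\ge L_j(y)-\frac{\|g_j\|^2}{2M}\quad\text{for all }u. \tag{3.4}$$

Moreover, $s_n\le1/M$. Since $w_z\in S$, Lemma 2.1(b) gives $\|u^n\|\le2\|w_z\|=O(1)$.

We claim that for each $0\le j\le q$ there is $n_j$ with $\|u^{n_j}-w_{p_j}\|=O(M^{-1/2})$. For $j=0$, take $n_0=0$. Suppose that $n_{j-1}$ has been found, and put

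$$\Delta:=\frac{w_{p_j}-w_{p_{j-1}}}{\tau_j},\qquad\sigma_n:=\sum_{i=n_{j-1}}^{n-1}s_i,\qquad w^n:=w_{p_{j-1}}+\sigma_n\Delta\qquad(n\ge n_{j-1}).$$

By Lemma 3.1(b), $\Delta=(-g_j,0)+O(1/M)$.

Let $\sigma_n\le\tau_j$. By convexity and the equalities in Lemma 3.1(a), $\Phi(w^n)$ is at most the value of $L_j$ at the $y$-part of $w^n$. Together with (3.4), this gives

$$\Phi(w^n)-\Phi(u^{n+1})\le\langle\Delta,u^{n+1}-w^n\rangle+O(1/M).$$

Applying Lemma 2.1(c) with $w=w^n$, we obtain

$$\begin{aligned}\|u^{n+1}-w^{n+1}\|^2&=\|u^{n+1}-w^n\|^2-2s_n\langle\Delta,u^{n+1}-w^n\rangle+s_n^2\|\Delta\|^2\\&\le\|u^n-w^n\|^2+s_nO(1/M).\end{aligned}$$

Let $n_j$ be the first index with $\sigma_{n_j}>\tau_j$. Summing the last inequality gives $\|u^{n_j}-w^{n_j}\|^2=O(1/M)$. Since $\sigma_{n_j}\le\tau_j+1/M$, we also have $\|w^{n_j}-w_{p_j}\|=O(1/M)$. This proves the claim.

Finally, $\|u^*-w_z\|\le\|u^{n_q}-w_z\|$ by Lemma 2.1(b), and the lemma follows. □

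It remains to normalize the weights and the operator.

**Lemma 3.3.** *Consider a finite-dimensional problem (1.1) with positive integer weights. Let $U$ be the isometry that replaces each coordinate $u_k$ by $\omega_k^2$ copies of $u_k/\omega_k$. Then there is a finite-dimensional problem with the same $H$, unit weights and an operator $\widetilde K$ satisfying $\widetilde K\widetilde K^*=2\|K\|^2\mathrm{Id}$, such that, up to appended zeros:*

(a) *its minimum norm solution is $Uu^\dagger$;*

(b) *step sizes satisfying (1.2) for $\widetilde K$ have $\overline s<1/\|K\|^2$, and they produce the iterates $Uu^n$.*

*If $H$ may be enlarged, we can also arrange that its solution set is $US$.*

*Proof.* Take first the operator $K_1:=KU^*$ with data $h$ and unit weights, and let $F_1$ be the corresponding objective. Soft thresholding of $Uu$ at level $s$ gives $U\mathbf S_{s\omega}(u)$, so the iterates are $Uu^n$. By the triangle inequality, $F_1(u')\ge F(U^*u')$, with equality on $\operatorname{im}U$. Hence the solution set $S_1$ satisfies $US\subseteq S_1$ and $U^*S_1\subseteq S$. Its element of least norm is therefore $Uu^\dagger$.

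If $H$ may be enlarged, append to $K_1$ the rows $\|K\|(\mathrm{Id}-UU^*)$, with zero data. This changes neither the iterates nor the norm $\|K_1\|=\|K\|$, and it reduces the solution set to $US$.

In either case, write the positive definite matrix $2\|K\|^2\mathrm{Id}-K_1K_1^*$ as a finite sum of matrices $cc^T$. By subdividing the terms, we may assume that $\|c\|\|h\|<1$ for each of them. Append these vectors $c$ as columns of unit weight, and apply Lemma 2.2. □

*Proof of Theorem 1.4.* Clearly (c) implies (b).

By Lemma 2.1(a), any two solutions $z,z'$ of (1.1) satisfy $z_kz_k'\ge0$ for all $k$. This property and (1.3) pass to the limit $\varepsilon\to0$ in (1.8). Hence (b) implies (a).

Assume (a). After changing signs of coordinates, $C\subset\mathbb R_+^d$. If $x=0$, translate $C$ and $x$ by a small positive multiple of $e_1$, which preserves (a). So we may assume that $x\neq0$.

Choose a finite set $Z\subseteq C$ containing $x$ with $d_{\mathcal H}(\operatorname{conv}Z,C)<\varepsilon/2$. Choose $m$ with $\|p_{m-1}-x\|<\varepsilon/2$, and put $q:=m-1$. By Lemma 3.1(c), the functions $L_j$ are nonpositive on $Z$. Take $\chi=1$, $\alpha=(1,\dots,1)$, and $\Omega$ so large that (3.1) holds.

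By (3.3), $S=\operatorname{conv}\{w_z:z\in Z\}$, so that $d_{\mathcal H}(S,\operatorname{conv}Z)=O(1/M)$. By Lemma 3.2 with $z=x$, (1.8) holds for large $M$ and all step sizes with $\overline s\le1/\|K\|^2$. Now apply Lemma 3.3, enlarging $H$. Since $U$ leaves the coordinates $y$ unchanged, we obtain (c). □

*Proof of Corollary 1.5.* If $H=\mathbb R$, there is no long circuit, and the last assertion of Theorem 1.3 applies.

For the other assertions, we use the construction above with $d=1$ and $x=2$, so that $o=(1,0)$. In both cases we let $M\to\infty$ and then $m\to\infty$. The normalization of $\omega$ and $KK^*$ follows from Lemma 3.3 without enlarging $H$.

For $H=\mathbb R^3$, take $\chi=1$, $q=m-1$, $Z=\{(1,0),(2,0)\}$, $\alpha=(1,1)$ and $\Omega$ large. By (3.3), $\|u^\dagger\|\to1$. By Lemma 3.2 with $z=(2,0)$, $\|u^*\|\to2$.

For $H=\mathbb R^2$, take $\chi=0$, $q=m/2-2$ and $Z=\{p_{q+1}\}$, which is allowed by Lemma 3.1(a). Every point of $\mathcal P$ has first coordinate less than $1$. So (3.1) holds with $\alpha=(\alpha_1,1)$ and $\alpha_1$ large.

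By (3.3), $(o,0)$ is a solution, and every solution has $y=o+\sigma(-\sin\vartheta,\cos\vartheta)$ with $\sigma\ge0$. Since $\|u^\dagger\|\le1$, we have $\sigma\le2\sin\vartheta$ at $u^\dagger$. Therefore

$$\|u^\dagger-(o,0)\|\le2\sin\vartheta+O(1/M).$$

On the other hand, $p_q$ and $p_{q+1}$ tend to $(1,1)$ as $m\to\infty$. By Lemma 3.2, $\|u^*-u^\dagger\|/\|u^\dagger\|\to1$. □

## 4 Examples

The first example shows that the limit can depend on the step size for a $2\times3$ matrix with equal weights. The second shows that condition (1.7) cannot be omitted from Theorem 1.3. In both examples $v^*=\omega$. Hence

$$u^{n+1}=u^n-s_nK^*K(u^n-u^\dagger)\quad\text{whenever the right-hand side is nonnegative.} \tag{4.1}$$

**Example 4.1.** Let

$$K=\begin{pmatrix}1&1&1\\-2&0&2\end{pmatrix},\qquad h=(7,4)^T,\qquad\omega=(1,1,1)^T.$$

The three columns form a circuit, and $KK^*=\operatorname{diag}(3,8)$. So (1.6) fails. By Lemma 2.1(a),

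$$S=\{z(t):=(1+t,\,2-2t,\,3+t)^T:-1\le t\le1\},\qquad u^\dagger=z(0).$$

Let $s_n\equiv s\in[\frac1{10},\frac18]$. Then $u^1=s(0,6,14)^T$, and for $n\ge0$,

$$u^{n+1}=z\Big(\frac s3\Big)-\Big(2-\frac{20s}3\Big)(1-3s)^n(1,1,1)^T-(1-7s)(1-8s)^n(-1,0,1)^T.$$

Indeed, the formula holds for $n=0$. For $n\ge1$, the two scalar coefficients lie in $[0,1)$, so the right-hand side is positive and (4.1) applies.

Thus $u^*=z(s/3)$. Different step sizes in this range give different limits, and none of them is $u^\dagger$. All these limits have full support, so the OSP of [16] holds at each of them.

**Example 4.2.** Let $\zeta=(2,1,-1)^T$ and

$$K=\mathrm{Id}-\tfrac16\zeta\zeta^T,\qquad h=(-1,9,7)^T,\qquad\omega=(1,1,3)^T.$$

Then $K$ has the OCP, $\|K\|=1$ and $\max_k\|a_k\|^2=\frac56$. By Lemma 2.1(a),

$$S=\{z(t):=(2t,\,9+t,\,3-t)^T:0\le t\le3\},\qquad u^\dagger=z(0).$$

By Theorem 1.3, all step sizes satisfying (1.2) with $\overline s\le\frac65$ lead to the endpoint $z(0)$. The OSP fails at this point, because $z(0)$ has a zero entry, $J=\{1,2,3\}$ is a circuit, and no two columns are orthogonal.

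Now let $s_n\equiv s\in(\frac32,\frac{12}7]$, and put $\bar z:=z(\frac{2s}3-1)$. Then $u^1=s(0,8,4)^T$ and $u^1-\bar z\perp\zeta$. The points $\bar z+(1-s)^n(u^1-\bar z)$, $n\ge0$, lie on the segment joining $u^1$ to

$$s\Big(\frac{4s}3-2,\ 16-\frac{22s}3,\ 8-\frac{14s}3\Big)^T\ge0.$$

By (4.1), these points are the iterates $u^{n+1}$. Hence $u^*=\bar z\ne u^\dagger$, although the OCP and (1.2) hold.
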